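# Stable Algorithms for All Semialgebraic Functions: From Roots to Rounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard model of rounded arithmetic, each operation returns its exact result times an unknown factor $1+\delta$ with $|\delta|\le u$. We show that every semialgebraic function, continuous or not, has a stable algorithm in this model. After $O(\log\log(1/u))$ operations, the algorithm returns the value of the function at a nearby input, with componentwise relative errors $O(u)$ in both input and output, uniformly over the domain. The construction encodes the function by well-conditioned roots of piecewise polynomial equations and follows these roots by homotopy continuation.

We apply this to the problem of Demmel, Dumitriu and Holtz of deciding whether an expression can be evaluated with small relative error. For programs that may divide and extract roots, we compute the best attainable error for every semialgebraic function, every semialgebraic domain and every finite set of polynomial black-box operations. In their original division-free model, we settle the case of classical arithmetic on $\mathbb R^n$.

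## 1 Introduction

An algorithm in rounded arithmetic is *accurate* if its output has small relative error. It is *stable* if its output is nearly correct for nearly the given input (Higham, 2002). Accuracy is sometimes impossible: in the standard model, no algorithm evaluates $x_1+x_2+x_3$ accurately. Demmel, Dumitriu and Holtz (2006) therefore asked for a procedure that takes a polynomial and a domain, and either produces an accurate algorithm or proves that there is none. They gave one for $\mathbb C^n$ and left the real case open.

Stability is usually established one problem at a time. It is not preserved by composition (Beltrán et al., 2024), and the common algebraic methods for polynomial systems lack it (Noferini and Townsend, 2016; Graf and Townsend, 2024). So we ask: which problems have stable algorithms, and which have accurate ones?

We answer both questions for semialgebraic problems, starting from an idea of Mis, Lassas and de Hoop (2025). To represent a semialgebraic function by a neural network, they write its graph as the zero set of a piecewise polynomial, reach the zero along a homotopy, and handle discontinuities piece by piece. Two obstacles arise under rounding. Their piecewise polynomial is nonnegative and $C^1$, so every zero is degenerate. Moreover, a rounded computation cannot tell which piece contains its input.

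For the first obstacle, we replace the single equation by a chain of equations
$$a_1\sigma+a_2\sigma^2+\dots+a_d\sigma^d=1$$
whose relevant roots have condition numbers bounded in terms of $d$ alone. For the second, we move the input slightly, one coordinate at a time, so that every branch already taken is exactly right for the moved input.

### 1.1 Related work

**Accurate evaluation.** The closest work is Demmel et al. (2006), surveyed in Demmel et al. (2008). Over $\mathbb R$ they prove a necessary condition on the zero set, show that it is not sufficient, and begin an induction on dominant terms. They also give necessary conditions for black-box operations. The substitutions in Definition 9 and the use of generic rounding errors in lower bounds come from their work.

**Stable algorithms.** Mastronardi and Van Dooren (2015) prove componentwise mixed stability for the roots of a quadratic, and show that pure componentwise backward stability is impossible there. Working with the offset from a nearby breakpoint, and defining perturbed data from computed values, are familiar from secular equation solvers (Gu and Eisenstat, 1994). Branching consistently with a perturbed input is a theme of robust geometry (Fortune, 1989). We know of no earlier existence theorem covering all semialgebraic problems.

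**Preparation theorems.** Proposition 5 is a computational relative of the theorems of Parusiński (1994) and Lion and Rolin (1997). Its proof expands a polynomial at a root of a derivative, as in Cohen (1969) and González-Vega et al. (1998).

### 1.2 Our contribution

**Stable algorithms always exist:** Every semialgebraic map has a componentwise stable algorithm, with no hypothesis of boundedness, continuity or conditioning (Theorem 8).

**Exact characterization of accuracy:** We give a computable formula for the best worst-case relative error, for arbitrary semialgebraic domains and polynomial black boxes (Theorem 10).

**The real case in the original model:** For integer polynomials on $\mathbb R^n$ and the operations $+,-,\times$, we give an explicit, decidable criterion (Theorem 11).

Section 5 applies the first result to polynomial systems, and Section 6 states what remains open.

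## 2 Background

### 2.1 Rounded arithmetic

Fix a finite set $\mathcal O$ of real polynomials containing $a+b$ and $ab$. The arithmetic is *classical* if these are its only members. Other members, such as the fused multiply-add $ab+c$, are *black boxes*.

**Definition 1 (Program).** A *program* is a finite computation tree. Its inputs and the number $0$ are exact, as are negation and comparison. A *rounded step* loads a real constant, applies a member of $\mathcal O$, divides, or takes a $k$-th root of a positive number. At precision $u\in(0,1)$, each rounded step returns its exact result times $1+\delta$, where $|\delta|\le u$ is arbitrary and may differ from step to step.

We use the relative distance of Olver (1978). Put $\operatorname{rd}(a,b)=|\log(a/b)|$ if $ab>0$, put $\operatorname{rd}(0,0)=0$, and put $\operatorname{rd}(a,b)=\infty$ otherwise. For vectors, take the maximum over components. This is a metric with values in $[0,\infty]$.

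We write $\hat a\approx a$, and say that $\hat a$ *approximates* $a$, if $\operatorname{rd}(\hat a,a)=O(u)$. In particular, approximation preserves signs and zeros. Implied constants depend on the problem, but never on the input, on $u$, or on the rounding errors. We take $u$ below a threshold depending only on the problem.

A *scheme* is a family of programs, one for each small $u$, with a common finite text. They differ only in a stored constant equal to $u$ and in the number of passes through certain loops.

**Definition 2 (Stability).** A scheme is *stable* for $F:D\to\mathbb R^m$ if, for every run on an input $x\in D$, there is $\tilde x\in D$ such that the output $\hat y$ satisfies
$$\tilde x\approx x,\qquad \hat y\approx F(\tilde x).$$

### 2.2 Semialgebraic geometry

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

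1. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. Quantifier elimination is effective when the coefficients are rational.
2. A semialgebraic family of nonempty sets has a semialgebraic choice function.
3. A semialgebraic function of one variable is bounded by a polynomial near $+\infty$.
4. Given finitely many semialgebraic subsets of $\mathbb R^n\times\mathbb R$, one can partition $\mathbb R^n$ into finitely many semialgebraic cells with the following property. Each cell carries semialgebraic functions $\theta_1<\dots<\theta_h$, and each of their graphs, and each band that they cut out, lies inside or outside each given set.

### 2.3 Semialgebraic functions as well-conditioned roots

**Definition 3 (Admissible equation).** For $a\in\mathbb R^d$, let $q_a(\sigma)=\sum_{k=1}^d a_k\sigma^k$. We call $a$ *admissible* if there is $s>0$ such that $q_a(s)=1$ and $q_a'$ is nonnegative and monotone on $[0,2s]$. Then $s$ is the least positive solution of $q_a=1$, and we write $s=\operatorname{root}(a)$.

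**Definition 4 (Benign formula).** A *benign formula* on a set $E$ is built from given functions, its *leaves*, by finitely many of these operations:

- negation, multiplication, and division by a function with no zero on $E$;
- addition of $a$ and $b$, provided $|a|+|b|\le3|a+b|$ on $E$;
- $\operatorname{root}(a_1,\dots,a_d)$, provided the argument is admissible at every point of $E$.

**Proposition 5.** *Let $f(x,t)$ be a semialgebraic function on $\mathbb R^n\times\mathbb R$. There is a finite semialgebraic partition such that, on each piece, $f$ equals a benign formula whose leaves have the form $g(x)$ or $t-\theta(x)$, with $g$ and $\theta$ semialgebraic.*

Each operation is a polynomial equation for one new unknown, so the graph of $f$ is encoded by a triangular piecewise polynomial system. Harmful cancellation can occur only in the leaves. The proof is in Appendix A.

## 3 Building blocks of the algorithm

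### 3.1 Following a root

To compute $\operatorname{root}(a)$, we choose a starting point $\sigma_0$ of the right order of magnitude and follow the zero of
$$H(\sigma,\tau)=q_a(\sigma)-(1-\tau)q_a(\sigma_0)-\tau$$
from $\tau=0$ to $\tau=1$. Let $\nu=\lceil\log_2\log_2(1/u)\rceil$.

```
Algorithm 1: ROOT(a_1, ..., a_d)
  σ_0 ← 1 / (2L · max_k |a_k|^(1/k))
  for j = 1, ..., M + ν:
      τ_j ← min(j/M, 1)
      σ_j ← σ_{j-1} − H(σ_{j-1}, τ_j) / q_a'(σ_{j-1})
  return σ_{M+ν}
```

**Lemma 6.** *There are integers $L,M$, depending only on $d$, such that Algorithm 1 returns an approximation of $\operatorname{root}(a)$ whenever its input approximates an admissible $a$. Consequently, the value of a benign formula can be approximated from approximations of its leaves.*

The radicals in the first line are needed only to within a constant factor. They are the only radicals our algorithms use.

### 3.2 Locating a coordinate

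Let $\theta_1<\dots<\theta_h$ be real numbers, one of which is $0$, and let $m_i=(\theta_i+\theta_{i+1})/2$. Put $\theta_0=m_0=-\infty$ and $\theta_{h+1}=m_h=+\infty$. Write $\operatorname{clamp}(r,a,b)$ for the point of $[a,b]$ nearest to $r$.

Algorithm 2 receives $t$ exactly. It also receives separate approximations of the $\theta_i$, the $m_i$ and the differences $\Delta_{ij}=\theta_i-\theta_j$.

```
Algorithm 2: LOCATE(t, θ, m, Δ)
  i ← least index with t ≤ m_i
  r ← t − θ_i
  τ ← clamp(r, Δ_{i-1,i}/2, Δ_{i+1,i}/2)
  return τ + Δ_{ij} for j = 1, ..., h
```

**Lemma 7.** *For every run of Algorithm 2 there is a single $\tilde t\approx t$ such that the $j$-th output approximates $\tilde t-\theta_j$ for all $j$.*

The number $\tilde t$ is never stored, and the breakpoints may be far closer together than the working precision. Both lemmas are proved in Appendix B.

## 4 The power of rounded arithmetic

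### 4.1 Stable evaluation

**Theorem 8.** *Every semialgebraic map $F:D\to\mathbb R^m$ has a stable scheme in classical arithmetic that performs $O(\log\log(1/u))$ operations.*

The proof, in Appendix B, is an induction on the number of variables. We first evaluate stably everything in Proposition 5 that depends on $x$ alone. Algorithm 2 then supplies the remaining leaves, and Lemma 6 finishes the computation.

### 4.2 Accurate evaluation

Let $f:D\to\mathbb R$ be semialgebraic. The *error* of a program at precision $u$ is the supremum of $\operatorname{rd}(\hat y,f(x))$ over all $x\in D$ and all runs. An undefined step counts as infinite error. Let $E^*$ be the infimum of the error over all programs and all precisions.

Thus $E^*=0$ means that every prescribed accuracy is attainable. Likewise, $E^*<\infty$ means that $|\hat y-f(x)|\le\eta|f(x)|$ is attainable for some $\eta<1$, after scaling the output by a constant.

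The next definition describes which inputs a program cannot tell apart. Let $k$ be the largest arity in $\mathcal O$. For a polynomial $P(r)=\sum_\beta c_\beta r^\beta$ and a nonnegative vector $\rho$, write $\|P\|_\rho=\sum_\beta|c_\beta|\rho^\beta$.

**Definition 9 (Oscillation).** A *specialization* is a polynomial $Q(x,r)$ obtained from a member of $\mathcal O$ by replacing each argument with one of $0,\pm x_1,\dots,\pm x_n,\pm r_1,\dots,\pm r_k$. Write $Q_x=Q(x,\cdot)$. Let $\Lambda(x)$ be the least $\Lambda\ge2$ such that all nonzero numbers $\|Q_x\|_{(1,\dots,1)}$ lie in $[1/\Lambda,\Lambda]$.

A family of polynomials $z=(z_Q)$ is *$(\lambda,R)$-close* to $x$ if
$$\|z_Q-Q_x\|_\rho\le\lambda\|Q_x\|_\rho\quad\text{for all $Q$ and all }\rho\in[1/R,R]^k.$$
A point $x'$ is $(\lambda,R)$-close to $x$ if the family $(Q_{x'})$ is.

The *oscillation* $\omega\in[0,\infty]$ is the infimum of all $w\ge0$ for which there are $\lambda>0$ and $N\in\mathbb N$ such that, for all $x,x'\in D$,
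$$x'\text{ is }(\lambda,\Lambda(x)^N)\text{-close to }x\ \Longrightarrow\ \operatorname{rd}(f(x),f(x'))\le w.\tag{1}$$

**Theorem 10.** *For every semialgebraic $f:D\to\mathbb R$ and every $\mathcal O$,*
$$E^*=\omega/2.$$
*If $f$, $D$ and $\mathcal O$ are defined over $\mathbb Q$, then $e^\omega$ is infinite or algebraic, and it can be computed. Given a rational $W>e^{\omega/2}$, one can construct a program and a precision with error at most $\log W$.*

The proof is in Appendix C.

*Remark.* In classical arithmetic, let $\ell(x)$ list the numbers $x_i$ and $x_i\pm x_j$. With a fused multiply-add, append the numbers $x_ix_j\pm x_l$ and $x_i\pm1$. In both cases, each entry of $\ell$ is the only coefficient of some specialization. Conversely, each coefficient of a specialization is a constant times a product of entries of $\ell$. Hence
$$\omega=\lim_{\lambda\to0}\ \sup\{\operatorname{rd}(f(x),f(x')):x,x'\in D,\ \operatorname{rd}(\ell(x),\ell(x'))\le\lambda\}.$$
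So every accuracy is attainable exactly when $f$ is uniformly continuous as a function of $\ell$, in relative distance.

### 4.3 Real polynomials in the original model

Demmel et al. (2006) exclude division, radicals and constants from classical arithmetic. They also require a single program whose error tends to $0$ with $u$. On $\mathbb R^n$, these restrictions turn out to cost nothing.

A permutation $\pi$ and signs $\varepsilon_i$ determine a *chamber* $0\le\varepsilon_1x_{\pi(1)}\le\dots\le\varepsilon_nx_{\pi(n)}$. Its *gap coordinates* $y\in[0,\infty)^n$ are defined by $\varepsilon_ix_{\pi(i)}=y_1+\dots+y_i$.

**Theorem 11.** *Let $p\in\mathbb Z[x_1,\dots,x_n]$ with $p(0)=0$, and let $D=\mathbb R^n$. The following are equivalent.*

1. *$E^*<\infty$ in classical arithmetic.*
2. *There is $C$ such that, in every chamber, the expansion $p=\sum c_\alpha y^\alpha$ satisfies $\sum|c_\alpha|y^\alpha\le C|p|$ for all $y\ge0$.*
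3. *A single program using only $+,-,\times$, negation and comparisons evaluates $p$ with relative error $O(u)$.*

Condition 2 is a first-order sentence, so this is a decision procedure. The proof is in Appendix C.

For instance, take $p=x_4^4+x_4^2(x_1+x_2+x_3)^2$, a variant of an example of Demmel et al. In the chamber $0\le x_4\le x_1\le x_2\le-x_3$, it equals $y_1^4+y_1^2(y_1+y_2-y_4)^2$. At $y_2=y_4=1$ its value is $2y_1^4$, while one of its monomials equals $y_1^2$. Condition 2 fails, although the zero set of $p$ is just a coordinate hyperplane.

## 5 Example: Solving polynomial systems

We treat complex numbers as pairs of real numbers.

**Corollary 12.** *Fix $n$ and $d$. There is a scheme that takes $n$ complex polynomials of degree at most $d$ in $n$ unknowns and approximates all isolated zeros of one system whose coefficients approximate the given ones.*

*Proof.* There are at most $d^n$ isolated zeros, and being an isolated zero is a first-order property. List the zeros lexicographically, pad the list to length $d^n$, and attach to each slot an indicator of whether it is used. This is a semialgebraic map of the coefficients, so Theorem 8 applies. ∎

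The constants do not deteriorate as zeros collide or tend to infinity. Thus the instability found in algebraic rootfinders is not inherent in the problem. The same argument gives componentwise stable schemes, in each fixed size, for matrix inverses, Jordan forms and order types of point sets.

## 6 Discussion and future work

These are existence results. The programs come from repeated cylindrical decomposition, and we give no useful bounds on their size or on their constants. Polynomial bounds for particular families of problems would require different methods.

The model uses only the inequality $|\delta|\le u$. Binary floating-point arithmetic has further structure that allows higher precision to be simulated (Priest, 1991), and our lower bounds do not apply to it.

One version of the decision problem remains open. Theorem 10 allows division and radicals, and lets the program depend on the target accuracy. Theorem 11 removes these allowances only for classical arithmetic on $\mathbb R^n$. We do not decide the stricter model for general domains or black boxes.

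## 7 Conclusion

Encoding a semialgebraic function by roots remains effective under rounding, provided the roots are well conditioned and the input is allowed to move. Every semialgebraic problem therefore has a stable algorithm. In the model of Definition 1, the only obstruction to accuracy is the variation of the function across inputs that the operations cannot distinguish.

## References

C. Beltrán, V. Noferini, N. Vannieuwenhoven. When can forward stable algorithms be composed stably? *IMA J. Numer. Anal.* 44, 2024.

J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

P. J. Cohen. Decision procedures for real and $p$-adic fields. *Comm. Pure Appl. Math.* 22, 1969.

J. Demmel, I. Dumitriu, O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. In *Foundations of Computational Mathematics, Santander 2005*. Cambridge, 2006.

J. Demmel, I. Dumitriu, O. Holtz, P. Koev. Accurate and efficient expression evaluation and linear algebra. *Acta Numerica* 17, 2008.

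L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

S. Fortune. Stable maintenance of point set triangulations in two dimensions. *FOCS*, 1989.

L. González-Vega, H. Lombardi, L. Mahé. Virtual roots of real polynomials. *J. Pure Appl. Algebra* 124, 1998.

E. Graf, A. Townsend. Numerical instability of algebraic rootfinders. Preprint, 2024.

M. Gu, S. C. Eisenstat. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. *SIAM J. Matrix Anal. Appl.* 15, 1994.

N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

J.-M. Lion, J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.

N. Mastronardi, P. Van Dooren. Revisiting the stability of computing the roots of a quadratic polynomial. *Electron. Trans. Numer. Anal.* 44, 2015.

S. D. Mis, M. Lassas, M. V. de Hoop. Semialgebraic neural networks: From roots to representations. *ICLR*, 2025.

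V. Noferini, A. Townsend. Numerical instability of resultant methods for multidimensional rootfinding. *SIAM J. Numer. Anal.* 54, 2016.

F. W. J. Olver. A new approach to error arithmetic. *SIAM J. Numer. Anal.* 15, 1978.

A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27, 1994.

D. M. Priest. Algorithms for arbitrary precision floating point arithmetic. *IEEE Symposium on Computer Arithmetic*, 1991.

## A Semialgebraic functions as well-conditioned roots

This appendix proves Proposition 5. All partitions are finite and semialgebraic. Let $\mathcal A$ be the ring of all semialgebraic functions $\mathbb R^n\to\mathbb R$, continuous or not. Call a semialgebraic function on a subset of $\mathbb R^n\times\mathbb R$ *prepared* if it has the form stated in the proposition.

**Polynomials in $t$.** Let $P\in\mathcal A[t]$. Partition $\mathbb R^n$ by the degree of $P(x,\cdot)$ and its number of real roots, counted with multiplicity. On each piece,
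$$P=g(x)\prod_j\big(t-\theta_j(x)\big)\prod_l\big((t-\alpha_l(x))^2+\beta_l(x)^2\big).$$
Ordering the roots lexicographically makes all these functions semialgebraic, and we extend them by zero. The only sums outside the leaves have nonnegative terms. So $P$ is prepared.

**Degree.** Say that a semialgebraic function $f$ has *degree at most $d$* if its domain has a partition on each piece of which
$$p_ef^e+\dots+p_1f+p_0=0,\qquad 1\le e\le d,\quad p_i\in\mathcal A[t],\quad p_e\text{ nowhere zero}.\tag{2}$$

Every semialgebraic $f$ has finite degree. To see this, describe its graph by sign conditions on polynomials $P_i(x,t,y)$. For each $(x,t)$, some $P_i(x,t,\cdot)$ vanishes at $f(x,t)$ without vanishing identically. Otherwise all signs would be constant for $y$ near $f(x,t)$, and the set would not be a graph. Partition by the first such $i$ and the degree of $P_i(x,t,\cdot)$.

If $\xi$ has degree at most $d$ and $S\in\mathcal A[t][y]$, then $S(\xi)$ also has degree at most $d$. Indeed, on a piece where $\xi$ satisfies (2), it is an eigenvalue of the $e\times e$ companion matrix $A$ of that equation. So $S(\xi)$ is a root of $\det(yI-S(A))$. Multiplying by a power of $p_e$ clears the denominators.

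**Induction on the degree.** In degree one, $f=-p_0/p_1$ is prepared. Now let $d\ge2$, and work on a piece where $f$ satisfies (2) with $e=d$. Write $P(y)=\sum p_iy^i$, with primes denoting derivatives in $y$.

At each point $(x,t)$, consider the finite set
$$Z=\{0\}\cup\{y\in\mathbb R:P'(y)P''(y)=0\}.$$
Let $\xi$ be the element of $Z$ nearest to $f$, taking the smaller in a tie. This function is semialgebraic and has degree at most $d-1$. By the preceding paragraph and induction, $\xi$ and all the Taylor coefficients $c_k=P^{(k)}(\xi)/k!$ are prepared.

Where $f=\xi$ there is nothing more to prove. Partition the rest so that $f=\xi+\varepsilon s$, with $s>0$ and a constant sign $\varepsilon$. By the choice of $\xi$, neither $P'$ nor $P''$ vanishes strictly between $\xi$ and $\xi+2\varepsilon s$. In particular, $c_0=P(\xi)\ne P(f)=0$. Put
$$q(\sigma)=1-\frac{P(\xi+\varepsilon\sigma)}{c_0}=\sum_{k=1}^da_k\sigma^k,\qquad a_k=-\frac{\varepsilon^kc_k}{c_0}.$$
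Then $q(0)=0$ and $q(s)=1$, and $q'$ and $q''$ have no zero in $(0,2s)$. So $a$ is admissible and $s=\operatorname{root}(a)$.

Finally, $0\in Z$ gives $s\le|f|$, and hence $|\xi|+s\le|f|+2s\le3|f|$. Therefore $f=\xi+\varepsilon\operatorname{root}(a)$ is a benign formula on each piece of a common refinement of the partitions. ∎

## B Stability proofs

### B.1 Proof of Lemma 6

Let $s=\operatorname{root}(a)$. Replacing $a_k$ by $a_ks^k$ and $\sigma$ by $\sigma/s$ multiplies each intermediate quantity by a power of $s$ and changes no relative error. So we may assume $s=1$.

Let $\mathcal Q$ be the set of polynomials $q$ of degree at most $d$ such that $q(0)=0$, $q(1)=1$, and $q'$ is nonnegative and monotone on $[0,2]$. This set is closed. It is bounded because $0\le q\le1$ on $[0,1]$, so it is compact. Each $q\in\mathcal Q$ has $q'>0$ on $(0,2)$, since an interior zero would force $q'$ to vanish on an interval.

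By compactness, there is an integer $L$ with $1/L\le\max_k|a_k|^{1/k}\le L$ on $\mathcal Q$. The computed $\sigma_0$ is within a factor $2$ of its nominal value, so it lies in $[b,1]$, where $b=1/(4L^2)$. Put $J=[b/2,3/2]$, and let $m>0$ be the minimum of $q'(\sigma)$ over $\mathcal Q\times J$.

Define $H$ using the exact $a$ and the computed $\sigma_0$. Let $s_j\in[\sigma_0,1]$ be the zero of $H(\cdot,\tau_j)$, with $\tau_0=0$. Then $s_0=\sigma_0$, $|s_j-s_{j-1}|\le1/(mM)$, and $s_j=1$ for $j\ge M$.

Suppose $\sigma_{j-1}\in J$. The coefficients are bounded and $q'\ge m$ on $J$, so the computed step differs from the exact Newton step by $O(u)$. Taylor's formula gives
$$e_j:=|\sigma_j-s_j|\le K|\sigma_{j-1}-s_j|^2+v,$$
where $K\ge1$ depends only on $d$, and $v=O(u)$ does not depend on $j$.

Put $h=\min(b/2,1/(8K))$, choose $M\ge1/(mh)$, and let $u$ be so small that $v\le h/2$. If $e_{j-1}\le h$, then $\sigma_{j-1}\in J$ and $e_j\le4Kh^2+h/2\le h$. Since $e_0=0$, this holds for all $j$.

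For $j>M$, the numbers $E_j=2Ke_j$ satisfy $E_j\le\max(E_{j-1}^2,4Kv)$. Both $E_M$ and $4Kv$ are at most $1/4$. Hence
$$E_{M+\nu}\le\max(4^{-2^\nu},4Kv)=O(u).$$

This proves the first claim. Products, quotients and the sums allowed in Definition 4 also turn approximations into approximations, which proves the second. ∎

### B.2 Proof of Lemma 7

Hats denote the supplied approximations. The chosen index satisfies $\hat m_{i-1}<t\le\hat m_i$. Let $t'=\operatorname{clamp}(t,m_{i-1},m_i)$. If $t'\ne t$, then $t'$ is a midpoint, and $t$ lies between that midpoint and its approximation. So $t'\approx t$ in every case.

For each point of $[m_{i-1},m_i]$, a nearest breakpoint is $\theta_i$. Since $0$ is a breakpoint, $|t'-\theta_i|\le|t'|$ and $|\theta_i|\le2|t'|$. The computed difference therefore satisfies
$$r=t'-\theta_i+O(u)|t'|.$$

Define, in exact arithmetic,
$$\tilde t=\operatorname{clamp}(\theta_i+r,m_{i-1},m_i).$$
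Clamping is $1$-Lipschitz and fixes $t'$, so $|\tilde t-t'|=O(u)|t'|$. Thus $\tilde t\approx t$, including when $t=0$.

We have $\tilde t-\theta_i=\operatorname{clamp}(r,\Delta_{i-1,i}/2,\Delta_{i+1,i}/2)$. The algorithm clamps the same $r$ to approximations of these bounds, so $\tau\approx\tilde t-\theta_i$. Finally, $|\tilde t-\theta_i|\le|\tilde t-\theta_j|$ gives
$$|\tilde t-\theta_i|+|\Delta_{ij}|\le3|\tilde t-\theta_j|.$$
So the last addition is benign, and its result approximates $\tilde t-\theta_j$. ∎

### B.3 Proof of Theorem 8

First let the domain be the whole space, and use induction on its dimension. In dimension zero we load constants.

Let $F$ be defined on $\mathbb R^n\times\mathbb R$, and apply Proposition 5 to each component. Apply fact 4 of Section 2.2 to the resulting pieces, the hyperplane $t=0$, and the graphs of all functions $\theta$ occurring in leaves. Over each cell, $0$ and each such $\theta$ then coincide with some of the breakpoints $\theta_1<\dots<\theta_h$.

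Let $G(x)$ be the semialgebraic map that lists:

- the indicator functions of the cells;
- all leaves of the form $g(x)$;
- the breakpoints, midpoints and differences for each cell, extended by zero.

On input $(x,t)$, induction provides an approximation of $G(\tilde x)$ for some $\tilde x\approx x$. The indicators identify the cell of $\tilde x$ exactly. Algorithm 2 then approximates all the numbers $\tilde t-\theta_j(\tilde x)$ for some $\tilde t\approx t$. Their signs identify the graph or band containing $(\tilde x,\tilde t)$, and hence a benign formula valid at that point for each component of $F$.

All leaves at $(\tilde x,\tilde t)$ have now been approximated. Lemma 6 yields an approximation of $F(\tilde x,\tilde t)$. The computation uses a bounded number of calls to Algorithm 1 and a bounded number of other steps.

Now let $D$ be arbitrary. Whenever $\operatorname{rd}(x,D)<\infty$ and $v>0$, choose $\pi(x,v)\in D$ with
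$$\operatorname{rd}(x,\pi(x,v))\le\operatorname{rd}(x,D)+\log(1+v).$$
After exponentiation this is a semialgebraic condition, so $\pi$ can be taken semialgebraic. Extend $F\circ\pi$ by zero. Run its stable scheme on $(x,v)$, where $x\in D$ and $v$ is the loaded constant $u$. The output approximates $F(\pi(\tilde x,\tilde v))$ with $\tilde x\approx x$ and $\tilde v\approx u$. Since $\operatorname{rd}(\tilde x,D)=O(u)$, we have $\pi(\tilde x,\tilde v)\approx x$. ∎

## C Accuracy proofs

### C.1 The lower bound in Theorem 10

Fix a program of depth $T$ with finite error $E$ at precision $u$. For each $x\in D$, we construct a run with no severe cancellation and show that it is also a run on every sufficiently close $x'$.

Let $r_1,r_2,\dots$ denote the results of the rounded steps, in order. Let $\mathcal P$ consist of all polynomials obtained from members of $\mathcal O$ by substituting $0$, $\pm x_i$ or $\pm r_j$, with $j\le T$. Close $\mathcal P$ under taking coefficients with respect to the last variable $r_j$ that occurs. The resulting set is finite. Let $B$ be the sum of the degrees of its nonzero members, and write $\|P\|=\|P(x,\cdot)\|_{|r|}$.

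**A run without cancellation.** Put $\gamma=u/(4B+4)$ and $\kappa=(1+2/\gamma)^{-B}$. We choose rounding errors of size at most $u/2$ so that
$$|P(x,r)|\ge\kappa^j\|P\|\quad\text{for all }P\in\mathcal P\text{ involving only }x,r_1,\dots,r_j.\tag{3}$$
For $j=0$ this is an equality.

At step $j$, write each $P$ with last variable $r_j$ as $\sum_iP_ir_j^i$. It suffices to arrange
$$|P|\ge\kappa\sum_i|P_i||r_j|^i,\tag{4}$$
because (3) already holds for the $P_i$ with exponent $j-1$.

Let $v$ be the exact result of the step. If $v=0$, then $r_j=0$ and (4) holds. Otherwise, regard these $P$ as polynomials in $r_j$ alone. Those that vanish identically satisfy (4), and the others have at most $B$ complex roots in total. The permitted interval for $r_j$ has length $u|v|$. So it contains a point at distance at least $u|v|/(2B+2)\ge\gamma|r_j|$ from every root $\zeta$.

With this choice, $|r_j|+|\zeta|\le(1+2/\gamma)|r_j-\zeta|$. If $c$ is the leading coefficient of one of these polynomials, then
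$$|P|=|c|\prod_\zeta|r_j-\zeta|\ge\kappa|c|\prod_\zeta(|r_j|+|\zeta|)\ge\kappa\sum_i|P_i||r_j|^i.$$
This proves (4), and hence (3).

**Sizes of the results.** Consider a step of this run that applies a member of $\mathcal O$. Replace the zero results among its arguments by $0$, and its other rounded arguments by indeterminates. This gives a specialization $Q$ with $\|P\|=\|Q_x\|_\rho$. The entries of $\rho$ are absolute values of earlier nonzero results, padded with ones. By (3), the exact result has absolute value between $\kappa^T\|Q_x\|_\rho$ and $\|Q_x\|_\rho$.

Since $x_i+0$ is a specialization, every nonzero $|x_i|$ lies in $[1/\Lambda(x),\Lambda(x)]$. Quotients and radicals preserve bounds by powers of $\Lambda(x)$, and constants are absorbed because $\Lambda(x)\ge2$. By induction, all nonzero $|r_j|$ lie in $[\Lambda(x)^{-N},\Lambda(x)^N]$, where $N$ depends only on the program and on $u$.

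**Transfer to $x'$.** Let $x'\in D$ be $(\lambda,\Lambda(x)^N)$-close to $x$, and keep the same values $r_j$. At each polynomial step,
$$|P(x',r)-P(x,r)|\le\lambda\|P\|\le\lambda\kappa^{-T}|P(x,r)|.$$
The same bound holds for the difference of two compared numbers, since $a+b\in\mathcal O$. Also $|x_i'-x_i|\le\lambda|x_i|$, which controls quotients and radicals.

So for all small $\lambda$, independently of $x$, every comparison has the same outcome on $x'$. Moreover, each exact result on $x$ is the corresponding one on $x'$ times a factor within $u/4$ of $1$. The same $r_j$ therefore form a valid run on $x'$ at precision $u$.

The two outputs are equal, unless the program returns an input or its negative. In that case they are at distance at most $2\lambda$. Thus (1) holds with $w=2E+2\lambda$. Letting $\lambda\to0$ gives $\omega\le2E$. ∎

### C.2 The upper bound in Theorem 10

We first show that a program can collect the information in Definition 9.

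**Lemma 13.** *There is a scheme that, given $x$ and $R\ge2$, returns the coefficients of a family that is $(O(u),R)$-close to $x$.*

*Proof.* Fix a specialization, and write $Q_x=\sum c_\beta r^\beta$.

To *measure at scale $\rho$*, evaluate $Q_x$ at the points $(\rho_1\zeta_1,\dots,\rho_k\zeta_k)$, where $\zeta$ runs through a fixed interpolation grid. Each evaluation is one application of a member of $\mathcal O$. Including the rounding of its arguments, it has absolute error $O(u)\|Q_x\|_\rho$. Interpolation then gives every term $c_\beta\rho^\beta$ with absolute error $O(u)\|Q_x\|_\rho$.

Call an index $\alpha$ *dominant* if its measured term is largest in absolute value, breaking ties by a fixed order. Then $\|Q_x\|_\rho=O(|c_\alpha|\rho^\alpha)$, and the measurement determines $c_\alpha$ to within a factor $2$.

Measure first at $\rho=(1,\dots,1)$. All measured terms vanish exactly when $Q_x=0$, and then we return $0$. Otherwise, start a list with the dominant index and its estimated coefficient. Let $S$ denote the polynomial formed from the current list. It satisfies $\|S\|_\rho\le2\|Q_x\|_\rho$ at every scale.

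Fix $\beta$. Apply Theorem 8 to a semialgebraic choice of minimizer to compute $\rho$ with
$$\frac{\|S\|_\rho}{\rho^\beta}\le2\min_{r\in[1/R,R]^k}\frac{\|S\|_r}{r^\beta}.$$
Stability suffices here, because relative changes $O(u)$ in $S$, $R$ and $\rho$ change both sides by factors $1+O(u)$.

Measure at $\rho$. If the dominant index is new, add it to the list and repeat. This happens a bounded number of times. Once the dominant index is already listed, we have $\|Q_x\|_\rho=O(\|S\|_\rho)$. The resulting estimate $\hat c_\beta$ then satisfies
$$|\hat c_\beta-c_\beta|=O(u)\frac{\|Q_x\|_\rho}{\rho^\beta}=O(u)\frac{\|Q_x\|_r}{r^\beta}\quad\text{for all }r\in[1/R,R]^k.$$
Multiply by $r^\beta$ and sum over $\beta$. ∎

Now let $w,\lambda,N$ satisfy (1), and put $\mu=\min(\lambda,1)/3$. For a family $z$, define
$$D_z=\{x\in D:z\text{ is }(\mu,\Lambda(x)^{2N})\text{-close to }x\}.$$

Let $x,x'\in D_z$. At any scale where both closeness conditions apply, $\|Q_x\|_\rho$ and $\|Q_{x'}\|_\rho$ agree to within a factor $(1+\mu)/(1-\mu)\le2$. Taking $\rho=(1,\dots,1)$ gives $\Lambda(x)\le2\Lambda(x')\le\Lambda(x')^2$. So both conditions apply on $[\Lambda(x)^{-N},\Lambda(x)^N]^k$, and there
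$$\|Q_{x'}-Q_x\|_\rho\le3\mu\|Q_x\|_\rho.$$
By (1), the set $f(D_z)$ has diameter at most $w$ in the metric $\operatorname{rd}$.

In particular, $f$ has constant sign on $D_z$. Let $g(z)$ be this sign times the geometric mean of $\inf_{D_z}|f|$ and $\sup_{D_z}|f|$, with $g(z)=0$ if $D_z$ is empty. Then $g$ is a semialgebraic function of the coefficients of $z$, and
$$\operatorname{rd}(g(z),f(x))\le w/2\quad\text{for }x\in D_z.$$

On input $x$, the program proceeds in three steps.

1. Measure at scale $(1,\dots,1)$ to approximate $\Lambda(x)$, and compute a number $R\ge\max(2,\Lambda(x)^{2N})$.
2. Apply Lemma 13 to obtain a family $\hat z$.
3. Apply the stable scheme for $g$ to $\hat z$.

The output approximates $g(z)$ for some $z\approx\hat z$. This $z$ is still $(O(u),R)$-close to $x$, so $x\in D_z$ when $u$ is small. The error is therefore at most $w/2+O(u)$, and $E^*\le\omega/2$. ∎

### C.3 Effectivity in Theorem 10

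Fix $\lambda$ and $w$. We claim that (1) holds for some $N$ exactly when the following statement is true:

> For every $\Lambda\ge2$ there is $R\ge1$ such that $\operatorname{rd}(f(x),f(x'))\le w$ whenever $x,x'\in D$, $\Lambda(x)\le\Lambda$, and $x'$ is $(\lambda,R)$-close to $x$.

Given $N$, take $R=\Lambda^N$. Conversely, let $R(\Lambda)$ be one plus the infimum of the valid $R$. This value is itself valid, and it is a nondecreasing semialgebraic function of $\Lambda$. Hence $R(\Lambda)\le\Lambda^N$ on $[2,\infty)$ for some $N$, which gives (1).

The statement is first-order in $\lambda$ and $e^w$. Quantifier elimination therefore computes $e^\omega$ and shows that it is algebraic or infinite.

To construct a program, enumerate all programs with rational constants and all rational precisions. For each pair, decide by quantifier elimination whether the error is at most $\log W$. The search terminates by Section C.2. Indeed, replacing each real constant by a close rational and halving the precision produces only runs of the original program. ∎

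### C.4 Proof of Theorem 11

**1 ⇒ 2.** By Section C.1, implication (1) holds for some finite $w$, some $N$ and some $\lambda\le1$. Let $x$ have gap coordinates $y$ in a chamber. Let $x'$ have gap coordinates $(z_1y_1,\dots,z_ny_n)$ in the same chamber, where $z\in[1,1+\lambda/3]^n$.

Up to sign, each $x_i$ and each $x_i\pm x_j$ is a nonnegative linear combination of the gaps. So every coefficient of a classical specialization is, up to sign, a polynomial in $y$ of degree at most two with nonnegative coefficients. Its relative change from $x$ to $x'$ is at most $(1+\lambda/3)^2-1\le\lambda$. Thus $x'$ is $(\lambda,R)$-close to $x$ for every $R$, and
$$\Big|\sum_\alpha(c_\alpha y^\alpha)z^\alpha\Big|\le e^w|p(x)|\quad\text{for all }z\in[1,1+\lambda/3]^n.$$
On polynomials in $z$ of degree at most $\deg p$, the supremum over this box and the sum of the absolute values of the coefficients are equivalent norms. Condition 2 follows.

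**2 ⇒ 3.** Find a chamber containing $x$ by exact comparisons. Each gap needs at most one subtraction of exact numbers, so it has relative error at most $u$. The $c_\alpha$ are integers and $c_0=0$. We can therefore evaluate $\sum c_\alpha y^\alpha$ without constants, forming integer multiples by repeated addition. The absolute error is $O(u)\sum|c_\alpha|y^\alpha=O(u)|p(x)|$.

**3 ⇒ 1.** This is immediate. ∎
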